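\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{Measurements versus Coherence Time for Unique Reconstruction of Dynamic Sparse Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many measurements can be saved, in the worst case, by the temporal correlation of a dynamic sparse channel. The channel has length $N$ and at most $K\ge2$ nonzero taps per time slot. At least $L\ge1$ taps are nonzero in every slot, and the gains are otherwise arbitrary. Let $D=K-L$. We allow any nonadaptive, time-varying measurement matrices and any decoder. For $N\ge2K$ and unlimited coherence time, the least number of noiseless measurements per slot that identifies every such channel is exactly $M_0=\min\{2K,\lceil3K/2\rceil+D,K+3D+1\}$. We also find the coherence time needed with $M$ measurements, where $M_0\le M<2K$, $K$ is fixed and $N$ grows. It is $\Theta(N^{\min\{D+1,2K-M\}})$ if $M\le K+4D$, and $(\log N)^{1+o(1)}$ otherwise. Thus one additional measurement per slot can reduce the required coherence time from order $N^{D+1}$ to $O(\log N)$.
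\end{abstract}

\section{Introduction}
A broadband receiver must estimate its channel repeatedly, and every measurement spent on training is lost to data. Compressive sensing reduces this cost when the channel is sparse. To identify all channels with $K$ nonzero taps in one time slot, $2K$ noiseless measurements are necessary and sufficient \cite{DE03}.

Path delays usually persist longer than path gains. Zhu \emph{et al.} \cite{SMP} model this by $L$ common taps, which are nonzero throughout a coherence time of $\tau$ slots, and up to $D=K-L$ dynamic taps per slot. Their structured matching pursuit (SMP) algorithm detects the common taps jointly and then tracks the others. However, its distortion bound is stated through the restricted isometry constant $\delta_{2K+1}$. It therefore requires more than $2K$ measurements per slot, whatever the values of $L$ and $\tau$. How far can any scheme lower this requirement?

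Several related models are well understood. With one matrix and a fully shared support, gains of rank $r$ reduce the count to $2K-r+1$ \cite{CH06,DE12}, which is no saving in the worst case $r=1$. Time-varying matrices are studied in \cite{DCS,HB12}, where the improvements are probabilistic. The closest worst-case result is due to Vaswani and Lu \cite{VL10}. Given a support estimate with $u$ missing and $e$ false indices, $K+u+e$ measurements suffice. Hence $K+2D$ measurements can track the channel, provided that a first slot with $2K$ measurements acquires it. These results do not say what is possible in the worst case when no slot has $2K$ measurements.

In this paper, we answer this question for nonadaptive measurements. The answer rests on a feature of the model of \cite{SMP}. The common path delay set is an \emph{intersection} of supports, so a zero observed in one slot carries information about all slots. We find the exact least number of measurements per slot. It is below $2K$ precisely when $L\ge K/2+1$. For fixed $K$ and every feasible number of measurements, we also find the required coherence time, up to a constant factor in the polynomial regime and a factor $O(\log\log N)$ in the logarithmic regime. The designs are simple, and the main work lies in the lower bounds, which hold for arbitrary matrices. Our results concern uniqueness for all channels. They do not address decoding complexity or random gains.

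Section II gives the model and an identifiability criterion. Section III describes two designs. Section IV states and proves the main theorem, Section V evaluates it on examples, and Section VI concludes.

\emph{Notation}: The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\Omega=\{1,\dots,N\}$. The vector $\bv_X$ agrees with $\bv$ on $X$ and is zero elsewhere; $\mathbf 1_X$ is the indicator of $X$; $\triangle$ is symmetric difference. For a matrix with columns $\bp_i$, we write $\spn X$ for the span of $\{\bp_i:i\in X\}$ and $r(X)$ for its dimension. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K$.

\section{System Model}
Throughout, $K\ge2$, $1\le L\le K$, $D=K-L$ and $N\ge2K$. For an $L$-set $A\subseteq\Omega$, let
\begin{equation}
\cC_A=\{\bh\in\mathbb F^N: A\subseteq\supp\bh,\ \|\bh\|_0\le K\}.
\end{equation}
A \emph{channel} is a sequence $\bh^{(1)},\dots,\bh^{(\tau)}$ whose members all lie in one set $\cC_A$. The receiver knows $K$ and the lower bound $L$ on the number of common taps, but not $A$. It observes
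\begin{equation}
\mathbf y^{(t)}=\bP^{(t)}\bh^{(t)}+\mathbf n^{(t)},\qquad t=1,\dots,\tau.
\end{equation}
The matrices $\bP^{(t)}\in\mathbb F^{M\times N}$ are fixed in advance and form a \emph{design}. A design is \emph{identifying} if distinct channels always have distinct noiseless measurements. Rescaling columns does not affect this property. Let $\tau^*(M)$ be the least $\tau$ for which an identifying design exists, or $\infty$ if there is none.

Call $L$-sets $A,B$ \emph{far} if $|A\setminus B|>D$, or equivalently $|A\cup B|>K$. A matrix $\bP$ \emph{separates} them if $\bP\cC_A\cap\bP\cC_B=\varnothing$. Put
\begin{equation}
k=\min\{2K,K+2D\}.
\end{equation}
Identifiability splits into a tracking condition and a detection condition.

\begin{lemma}\label{crit}
A design is identifying if and only if
\begin{itemize}
\item[(a)] every $k$ columns of every $\bP^{(t)}$ are linearly independent, and
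\item[(b)] every far pair is separated by some $\bP^{(t)}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Assume (a) and (b), and let channels in $\cC_A$ and $\cC_B$ have equal measurements. By (b), $|A\cup B|\le K$. Their difference thus has at most $k$ nonzero entries per slot, and it vanishes by (a).

For a far pair, $\cC_A\cap\cC_B=\varnothing$. If no slot separates the pair, choosing a collision in each slot gives two distinct channels with equal measurements. So (b) is necessary.

Finally, let $\bP^{(t)}\bv=\mathbf0$, where $S=\supp\bv$ has $1\le|S|\le k$. Choose $K$-sets $T=T'\supseteq S$ if $|S|\le K$, and $K$-sets with $T\cup T'=S$ otherwise. Since $T\triangle T'\subseteq S\subseteq T\cup T'$, we can write
\begin{equation}\label{split}
\bv=\bh-\bg,\quad \supp\bh=T,\quad\supp\bg=T'.
\end{equation}
Also $|T\setminus T'|\le2D$. Delete $D$ elements from each of $T,T'$, first from their difference and then, if needed, the same elements of their intersection. The resulting $L$-sets satisfy $|A\setminus B|\le D$. Use $\bh$ and $\bg$ in slot $t$, and $\mathbf1_{A\cup B}$ for both channels in all other slots. These channels collide, so (a) is necessary.
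\end{IEEEproof}

\section{The Proposed Measurement Designs}
Let $\mathbf V_m$ be an $m\times N$ Vandermonde matrix with distinct nodes, so that every $m$ of its columns are independent. For $M<2K$, define
\begin{equation}
\beta=\min\{D+1,\,2K-M\}.
\end{equation}
Both designs combine a fixed Vandermonde block, which tracks the dynamic taps, with a few time-varying rows, which detect the common taps.

\subsubsection{Probing Design (for $K+2D+\beta\le M<2K$)}
There is one slot for each $\beta$-set $P\subseteq\Omega$. It measures $\mathbf V_{M-\beta}\bh$ and the entries $h_i$, $i\in P$.

\subsubsection{Pooling Design (for $K+4D<M<2K$)}
Let $q=2D+1$. In this range $L\ge3D+2>q$. Independently for each slot and each index, put the index in one of the disjoint pools $P_1,\dots,P_q$, with probability $1/(2L)$ each, and otherwise in no pool. The slot measures $\mathbf V_{K+2D}\bh$ and the $q$ sums $\sum_{i\in P_j}h_i$. Any remaining rows are zero. Isolating an index by a random pool is a standard device of group testing \cite{DH00}.

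A channel can imitate a probed common tap of another channel only by spending one of its own $D$ dynamic taps. A pool, in contrast, can be spoiled by a dynamic tap of either channel. Pooling therefore uses $2D+1$ rows where probing uses at most $D+1$, but one pooling slot separates a constant fraction of the far pairs.

\section{Performance Analysis}
In this section, we first verify the two designs and then prove the lower bounds. Together they give the following theorem, in which
\begin{equation}
M_0=\min\{2K,\ \lceil3K/2\rceil+D,\ K+3D+1\}.
\end{equation}

\begin{theorem}\label{main}
There is $c>0$, depending only on $K$, such that the following statements hold for all $N\ge2K$.
\begin{enumerate}
\item If $M<M_0$, then $\tau^*(M)=\infty$.
\item If $M_0\le M\le K+4D$ and $M<2K$, then
\[
cN^{\beta}\le\tau^*(M)\le\binom N\beta .
\]
\item If $K+4D<M<2K$, then
\[
\frac{c\ln N}{\ln\ln N}\le\tau^*(M)\le\big\lceil2L(8L)^{2D+1}\ln N\big\rceil .
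\]
\item If $M\ge2K$, then $\tau^*(M)=1$.
\end{enumerate}
\end{theorem}

Part 4 is classical and follows by using $\mathbf V_{2K}$. For $M<2K$, the definitions give
\begin{equation}\label{equiv}
M\ge M_0\iff M\ge K+2D+\beta .
\end{equation}

\subsection{Common Channel Taps Detection}
Both designs satisfy (a), so it remains to check (b). Let $A,B$ be far, $\bh\in\cC_A$ and $\bg\in\cC_B$.

For the probing design, take a slot with $P\subseteq A\setminus B$, and suppose that $\bh,\bg$ collide there. Then $\bg_P=\bh_P$, so $\bg$ has $\beta$ nonzero entries outside $B$. This is impossible if $\beta=D+1$. If $\beta=2K-M$, then $\bh-\bg$ has at most $2(K-\beta)=M-\beta$ nonzero entries. The Vandermonde block forces $\bh=\bg$, which is impossible for a far pair. With (\ref{equiv}), this proves the upper bound in part 2.

For the pooling design, fix distinct $i_1,\dots,i_q\in A\triangle B$. Suppose that $P_j\cap(A\cup B)=\{i_j\}$ for every $j$. The set $(\supp\bh\setminus A)\cup(\supp\bg\setminus B)$ has at most $2D$ elements, so it misses some pool. On that pool, one of $\bh,\bg$ vanishes and the other has exactly one nonzero entry. Hence the slot separates $A,B$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the supposed event has probability at least
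\[
(2L)^{-q}\big(1-q/(2L)\big)^{2L}\ge(8L)^{-q}.
\]
The probability that some far pair is never separated is thus less than $N^{2L}\exp(-\tau(8L)^{-q})$. This proves the upper bound in part 3.

\subsection{The Minimum Number of Measurements}
For the lower bounds, Lemma \ref{crit} lets us assume that all matrices satisfy (a) and that $k\le M<2K$. Then $k=K+2D$ and $L>D$, so disjoint $L$-sets are far. Write $s=M-k$.

We use some elementary matroid notions \cite{Oxley}. A set $S\subseteq\Omega$ is \emph{cyclic} if each of its columns lies in the span of its other columns. Over an infinite field, this means that $S$ is the support of a kernel vector. Every set $X$ has a largest cyclic subset $X^\circ$. Since $X$ and $X^\circ$ carry the same kernel vectors,
\begin{equation}\label{coloop}
|X\setminus X^\circ|=r(X)-r(X^\circ).
\end{equation}
By (a), a nonempty cyclic set has rank at least $k$, and a subspace of dimension less than $k$ contains fewer than $k$ columns.

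Call a $2L$-set $U$ \emph{ambiguous} for $\bP$ if some cyclic set $S$ satisfies
\begin{equation}\label{amb}
|U\setminus S|\le D,\qquad|U\triangle S|\le2D .
\end{equation}

\begin{lemma}\label{coll}
In an identifying design, no set is ambiguous in every slot.
\end{lemma}
\begin{IEEEproof}
Fix any partition of $U$ into $L$-sets $A,B$. We show that (\ref{amb}) prevents their separation. Partition $S\setminus U$ into $E,E'$ with $|E|\le D-|B\setminus S|$ and $|E'|\le D-|A\setminus S|$, as (\ref{amb}) allows. Take a kernel vector $\bv$ with support $S$, and set
\[
\bh=\bv_{A\cup E}+\mathbf1_{U\setminus S},\qquad\bg=\bh-\bv .
\]
Their supports are $A\cup E\cup(B\setminus S)$ and $B\cup E'\cup(A\setminus S)$. Thus $\bh\in\cC_A$, $\bg\in\cC_B$ and $\bP\bh=\bP\bg$. If this happens in every slot, (b) fails.
\end{IEEEproof}

Now let $M<M_0$. By (\ref{equiv}), $s\le D$ and $s\le2K-M-1$. Given any $2L$-set $U$, choose $X\supseteq U$ of size $\max\{2L,M+1\}$. Then $S=X^\circ$ is nonempty, and (\ref{coloop}) gives $|U\setminus S|\le s\le D$. Moreover,
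\[
|U\triangle S|\le s+\max\{0,M+1-2L\}\le2D .
\]
So every $U$ is ambiguous in every slot, which proves part 1.

\subsection{The Nearly Logarithmic Lower Bound}
A set $G$ with $|G|\ge k$ is \emph{$\varepsilon$-spread} for $\bP$ if each subspace not containing $\spn G$ contains at most $\varepsilon|G|$ columns of $G$. We find such sets by a descent similar to that in the sunflower lemma \cite{ER60}.

\begin{lemma}\label{spread}
Let $0<\varepsilon<1$, and let $\tau$ matrices with $k+s$ rows satisfy (a). Every set of at least $k\varepsilon^{-(s\tau+1)}$ indices contains a set that is $\varepsilon$-spread for all of them.
\end{lemma}
\begin{IEEEproof}
While a violating subspace exists for some matrix, keep only the indices whose columns lie in it. Each step keeps more than an $\varepsilon$ fraction of the set and lowers the sum of its $\tau$ ranks. Through $s\tau+1$ steps, at least $k$ indices would remain, so this sum would stay in $[k\tau,(k+s)\tau]$. Hence the process stops within $s\tau$ steps.
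\end{IEEEproof}

Fix $W\subseteq\Omega$. Draw $x_1,\dots,x_m$ independently, with $x_a$ uniform on an $\varepsilon$-spread set $G(a)$. Call the draws \emph{generic over $W$} if, whenever $\bp_{x_a}$ lies in a span of columns indexed by elements of $W$ and other draws, that span contains $\spn{G(a)}$. Conditioning on the other draws and taking a union bound gives
\begin{equation}\label{gen}
\Pr(\text{not generic})\le m2^{m+|W|-1}\varepsilon .
\end{equation}
Generic draws are distinct and lie outside $W$, because $k\ge2$. Also, \emph{any $M$ generic draws from the same set $G$ span $\spn G$}. Otherwise they would be dependent, so one would lie in the span of the others, and that span would contain $\spn G$.

Take $\varepsilon=(2K4^K\tau)^{-1}$, and suppose that $G$ is $\varepsilon$-spread in all slots. By (\ref{gen}), some $2K$ draws from $G$ are generic over $\varnothing$ in all slots. Since $2K>M$, they form a cyclic set in every slot. Any $2L$ of them then form a set that is ambiguous in every slot. By Lemmas \ref{coll} and \ref{spread}, every identifying design with $M<2K$ must satisfy
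\begin{equation}\label{logb}
N<k\,(2K4^K\tau)^{s\tau+1}.
\end{equation}
Thus $\ln N=O(\tau\ln(2\tau))$, which completes part 3.

\subsection{The Polynomial Lower Bound}
The next lemma shows that, when $s\le2D$, no matrix separates a larger order of disjoint pairs than a probing slot does.

\begin{lemma}\label{poly}
Let $\bP$ satisfy (a), with $M<2K$ and $s\le2D$. Then all but $O(N^{2L-\beta})$ of the $2L$-sets are ambiguous for $\bP$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: exceptional sets.}
Let $m_0=M(M+1)$ and $\varepsilon=(m_02^{m_0+2L})^{-1}$. We may assume that $N$ is large, so that $\varepsilon$-spread sets exist. Let $V$ be the sum of their spans. Choose spread sets $G_1,\dots,G_j$, with $j\le M$, whose spans $V_1,\dots,V_j$ sum to $V$. Each $V_i$ has dimension at least $k$. The set $Z=\{i:\bp_i\notin V\}$ contains no spread set, so $|Z|=O(1)$ by Lemma \ref{spread}.

Call $W\subseteq\Omega$ \emph{degenerate} if there are indices $i,i'\le j$ and subsets $R,T_1,T_2$ of $W$, with $|R|+|T_1|+|T_2|\le2s$, such that
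\begin{equation}\label{deg}
(V_i+\spn{T_1})\cap(V_{i'}+\spn{T_2})
\end{equation}
has dimension less than $k$ and contains the columns of $W\setminus R$. There are $O(N^{2s})$ choices of $(i,i',R,T_1,T_2)$. Each leaves at most $2^k$ choices of $W\setminus R$, since (\ref{deg}) contains fewer than $k$ columns. So there are $O(N^{2s})$ degenerate sets.

\emph{Step 2: completion to a cyclic set.}
Let $W\subseteq\Omega\setminus Z$ be nonempty and nondegenerate, with $|W|\le2L$. We claim that some cyclic set $S\supseteq W$ satisfies
\begin{equation}\label{comp}
|S\setminus W|\le\max\{r(S)-k,\ r(S)+1-|W|\}.
\end{equation}

By (\ref{gen}), there is a set $Q$ of draws, generic over $W$, with $M+1$ draws from each $G_i$. The set $Q$ is cyclic and spans $V$, so $W\cup Q$ is cyclic. Let $S$ be a minimal cyclic set with $W\subseteq S\subseteq W\cup Q$.

Each coordinate in $S$ is a nonzero functional on the space of kernel vectors supported in $S$. Partition $S$ into \emph{series classes}, within which these functionals are proportional. Setting one class $C$ to zero lowers the dimension of this space by one and leaves all functionals outside $C$ nonzero. Therefore
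\begin{equation}\label{series}
S\setminus C\text{ is cyclic},\quad r(S\setminus C)=r(S)-|C|+1 .
\end{equation}
By minimality, every class meets $W$. Let $C_1,\dots,C_p$ be the classes that also meet $Q$, and put
\[
d=\sum_{a=1}^p(|C_a|-1),\qquad R=W\cap\bigcup_{a=1}^pC_a .
\]
Then $|S\setminus W|\le d$ and $|R|\le d$.

If $d\le r(S)-k$, then (\ref{comp}) holds. It also holds if $S$ is a single class, since then $|S|=r(S)+1$. Suppose that neither case occurs. We show that $W$ is degenerate.

First, $p\ge2$. Indeed, $p=0$ gives $d=0\le r(S)-k$. If $p=1$, then $S\setminus C_1$ is nonempty and cyclic, so $r(S)-d\ge k$.

Let $F_a=\spn{S\setminus C_a}$. A functional on $\spn S$ is determined by its values on the columns of $S$. If it annihilates $F_a$, these values vanish outside $C_a$. The classes are disjoint, so the annihilators of the $F_a$ form a direct sum, and their codimensions add under intersection. For $F=F_1$ and $F'=F_2\cap\dots\cap F_p$, (\ref{series}) yields
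\begin{align}
\dim F+\dim F'&=2r(S)-d,\label{dsum}\\
\dim(F\cap F')&=r(S)-d<k.\label{dint}
\end{align}

A draw in $C_a$ belongs to the cyclic set $S\setminus C_b$ for each $b\ne a$. By genericity, $F_b$ contains the whole space from which it was drawn. Applying this to one draw in $C_2$ and one in $C_1$ gives $V_i\subseteq F$ and $V_{i'}\subseteq F'$ for some $i,i'$.

The columns of $T=W\setminus R$ lie in $F\cap F'$. Choose $T_1\subseteq T$ with $V_i+\spn{T_1}=V_i+\spn T$ and $|T_1|\le\dim F-k$. Choose $T_2$ likewise for $V_{i'}$ and $F'$. By (\ref{dsum}),
\[
|R|+|T_1|+|T_2|\le d+(2r(S)-d)-2k\le2s .
\]
The space (\ref{deg}) contains the columns of $T$ and lies in $F\cap F'$. By (\ref{dint}), $W$ is degenerate. This contradiction proves (\ref{comp}).

\emph{Step 3: counting.}
Discard the $2L$-sets $U$ with $|U\cap Z|\ge\beta$, and those for which $U\setminus Z$ is degenerate. Since $M\le2K-\beta$, we have $s\le L-D-\beta$. The number of discarded sets is therefore
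\[
O(N^{2L-\beta})+O(N^{2s})=O(N^{2L-\beta}).
\]

For a remaining $U$, put $z=|U\cap Z|\le\beta-1$. The set $W=U\setminus Z$ is nonempty, because $z\le D<L$. Take $S$ from Step 2, and let $S^+=(S\cup U)^\circ\supseteq S$. By (\ref{coloop}),
\[
|U\setminus S^+|\le\min\{z,\ M-r(S)\}\le D .
\]
Also $S^+\setminus U\subseteq S\setminus W$. Adding $M-r(S)$ to (\ref{comp}) gives
\[
|U\triangle S^+|\le\max\{s,\ M+1-2L+z\}\le2D,
\]
where we used $z\le2K-M-1$. Hence $U$ is ambiguous.
\end{IEEEproof}

By Lemma \ref{coll}, each of the $\binom N{2L}$ sets must fail to be ambiguous in some slot. Lemma \ref{poly} now gives $\tau\ge cN^\beta$. This completes the proof of Theorem \ref{main}.

\subsection{Other Designs and Noisy Measurements}
Conventional designs achieve none of the saving. If $M<2K$ and the matrix is time-invariant, as in \cite{SMP}, split a nonzero $2K$-sparse kernel vector as in (\ref{split}) and repeat the two parts in all slots. This gives a collision for every $\tau$. If the matrices are independent Gaussian and $M<2K$, then almost surely every $2K$-set is cyclic in every slot. So either (a) fails or Lemma \ref{coll} rules the design out.

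Suppose next that slots may have different numbers of measurements. For fixed $K,L,\tau$ and all sufficiently large $N$, the least total is exactly
\begin{equation}
2K+(\tau-1)\min\{2K,K+2D\}.
\end{equation}
Indeed, after padding with zero rows, (a) requires $k$ measurements in every slot, and (\ref{logb}) requires $2K$ in some slot. Conversely, one copy of $\mathbf V_{2K}$ followed by copies of $\mathbf V_k$ satisfies Lemma \ref{crit}. The strategy of \cite{VL10}, acquisition followed by tracking, is thus optimal in this regime.

Finally, every identifying design gives a distortion bound linear in the noise, provided that the common taps are strong enough. Call a channel \emph{$\gamma$-strong} if some $L$ taps have modulus at least $\gamma>0$ in every slot.

\begin{proposition}
Fix an identifying design, and let $\sigma>0$ be the least singular value of its $k$-column submatrices. There is $C>0$, depending on the design, with the following property. If the channel is $\gamma$-strong and $\|\mathbf n^{(t)}\|_2\le\eta<\gamma/C$ for all $t$, then every $\gamma$-strong channel estimate with residual norm at most $\eta$ in each slot satisfies
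\[
\|\hat\bh^{(t)}-\bh^{(t)}\|_2\le2\eta/\sigma,\qquad t=1,\dots,\tau .
\]
\end{proposition}
\begin{IEEEproof}
Let $\bP$ separate a far pair $A,B$, and fix $K$-sets $T\supseteq A$ and $T'\supseteq B$. Consider the map $(\bh,\bg)\mapsto\bP(\bh-\bg)$ on $\mathbb F^T\times\mathbb F^{T'}$. Its kernel is covered by the hyperplanes $h_i=0$, $i\in A$, and $g_i=0$, $i\in B$, so it lies in one of them. That coordinate is then a linear function of $\bP(\bh-\bg)$. There are finitely many such functions; choose $C$ to be at least twice their largest norm.

The noiseless measurements of the channel and the estimate differ by at most $2\eta$ in each slot. If their strong sets were far, we would get $\gamma\le C\eta$. So they are not far, and the error is $k$-sparse in each slot. The bound follows.
\end{IEEEproof}

We make no claim about the dependence of $C$ and $\sigma$ on $N$.

\section{Numerical Examples}
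Table \ref{tab} evaluates Theorem \ref{main} for $K=20$, where reconstruction slot by slot needs $40$ measurements. The oracle column lists the $L+2D$ measurements that suffice when the common path delay set is known.

\begin{table}[h]
\centering
\caption{Measurements per slot and order of $\tau^*$ for $K=20$}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$L$ & Oracle & $M_0$ & Polynomial $\tau^*$ & $(\log N)^{1+o(1)}$\\
\midrule
20 & 20 & 21 & none & 21--39\\
19 & 21 & 24 & 24: $N^2$ & 25--39\\
18 & 22 & 27 & 27--28: $N^3$ & 29--39\\
16 & 24 & 33 & 33--35: $N^5$; 36: $N^4$ & 37--39\\
14 & 26 & 36 & 36--39: $N^{40-M}$ & none\\
10 & 30 & 40 & none & none\\
\bottomrule
\end{tabular}
\end{table}

For $L=18$, no coherence time makes $26$ measurements sufficient. With $27$ or $28$ measurements, order $N^3$ slots are needed, while $29$ measurements need only $O(\log N)$ slots. In general, a jump from $\Theta(N^{D+1})$ to $O(\log N)$ occurs between $M=K+4D$ and $M=K+4D+1$ whenever $D\ge1$ and $K\ge5D+1$. For $L=10$, temporal correlation saves nothing in the worst case, although half of the taps never move.

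\section{Conclusions}
In this paper, we determined the least number of nonadaptive, noiseless measurements per slot that identifies every dynamic sparse channel. The requirement of more than $2K$ measurements in the analysis of SMP can be lowered to $M_0$ by suitable time-varying matrices and a long enough coherence time, and no design or decoder can go further. For fixed $K$, probing attains the optimal order of coherence time in the polynomial regime. In the logarithmic regime, pooling is optimal up to a factor $O(\log\log N)$. Removing this factor and finding efficient, well-conditioned decoders remain open.

\end{document}
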